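# Observability Blocking in Diagonalizable Planar Networks: Tight Exponents under the Randomized Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Cheng and Xia studied the smallest set of nodes that must be blocked from measurement so that a functional $Fx$ of a linear network cannot be inferred. For diagonalizable networks with $n$ nodes and eigenvalue multiplicities at most $k$, they find it in time $n^{k+O(1)}$. We determine how far this bound can be improved when the network is also planar. Let $d$ bound the dimension of the intersection of $\ker F$ with any eigenspace, let $\kappa=\min\{k,\sqrt n\}$, and put $\Phi=\kappa\log(2n/\kappa^2)+d\log(2n/d)$. For $k\ge2$, we embed Subset Sum with $\Omega(\Phi)$ numbers into weighted undirected planar consensus networks. We also give a randomized exact algorithm whose running time is $2^{O(\Phi)}$ up to polynomial factors. In particular, under the randomized Exponential Time Hypothesis, optimal protection of the full state takes time $2^{\Theta(\sqrt n)}$, whereas optimal protection of a single node takes time $2^{\Theta(n)}$. Without any complexity hypothesis, the largest possible number of optimal blocking sets is $2^{\Theta(\Phi)}$ for $k\ge2$.

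**Index Terms:** Observability blocking, functional privacy, planar networks, consensus, lower bounds.

## I. Introduction

Measurements taken at a few nodes of a dynamic network can reveal the states of many others. An operator who needs to keep some information confidential may therefore try to make it unobservable. This has been done by designing the communication network [2], by applying local feedback [3], [4], and by removing sensors [5].

Zhang, Cheng and Xia [1] asked for the fewest nodes whose blocking prevents the inference of a given functional $Fx$. They proved the problem NP-hard. For a diagonalizable state matrix with eigenvalue multiplicities at most $k$, they solved it in time $O(n^{k+2}k^3)$, and they identified the multiplicities as the source of the difficulty. Their hard instances are obtained by a similarity transformation, with no control over the topology, and their algorithm does not use the topology. Many physical networks are planar or nearly so, while their multiplicities may still be linear in $n$, as in a star. This raises the question of how much of the exponent $k\log n$ is necessary on planar networks, especially for the consensus dynamics that motivate [1].

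For $F=I_n$, the problem is closely related to finding the sparsest nonzero vector in the kernel of a matrix, which is NP-hard [5]–[7]. Random contraction [8] has been applied to this problem in several classes of matroids [9]–[11], with an exponent governed by a density ratio. Separately, Bravyi, Poulin and Terhal [12] bounded the dimension of a two-dimensional local code in terms of its distance. Our algorithm draws on both ideas. Their direct combination gives $2^{O(\sqrt n\log n)}$ for $F=I_n$, and a further inequality is needed to remove the logarithm. The usual dynamic program over planar separators is unavailable, because a separator carries real values. Indeed, we show that a single target node can require exponential time even at treewidth two.

In this paper, we determine the exponent for diagonalizable planar networks. It is the quantity $\Phi$ in the abstract, restated in (2) below. The contributions are as follows.

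First, we prove a lower bound that holds already for undirected consensus networks with positive rational weights. Under the Exponential Time Hypothesis (ETH), it excludes time $2^{o(\Phi)}$ whenever $k\to\infty$ and the parameters grow regularly with $n$. It also shows that the exponent in [1] must remain linear in $k$ for large fixed $k$, even with $F=I_n$, a planar topology and maximum degree five.

Second, we give a randomized algorithm with exponent $O(\Phi)$. Under randomized ETH, the worst-case time is thus $2^{\Theta(\sqrt n)}$ for the full state and $2^{\Theta(n)}$ for one node. In this sense, functional privacy is strictly harder than ordinary observability blocking on planar networks.

Third, we show unconditionally that the maximum number of optimal blocking sets is $2^{\Theta(\Phi)}$ for $k\ge2$.

To our knowledge, neither side of the $2^{\Theta(\sqrt n)}$ bound was previously known, either for observability blocking or for sparsest kernel vectors of rational matrices with a planar pattern.

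Section II formulates the problem, and Section III collects preliminaries. Section IV proves the lower bound and Section V the upper bound. An example is given in Section VI, and Section VII concludes.

*Notations:* We write $[n]=\{1,\dots,n\}$, and logarithms are to base two. The $i$th unit vector is $e_i$, and $\mathbf{col}\{\cdot\}$ stacks matrices. The support of a vector $v$ is $\operatorname{supp}v$. The support of a subspace is the union of the supports of its vectors. By $\mathcal K(L,B)$ we denote the smallest $L$-invariant subspace containing the columns of $B$. The *incidence graph* of a matrix $M$ has a *variable node* for each column, an *equation node* for each row, and an edge for each nonzero entry. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless they come from a stated hypothesis.

## II. Problem Formulation

Consider the network

$$\dot x(t)=Ax(t)+Bu(t),\qquad z(t)=Fx(t),\tag{1}$$

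where $A=[a_{ij}]\in\mathbb R^{n\times n}$ and $0\ne F\in\mathbb R^{r\times n}$. Its topology is the undirected graph $\mathcal G$ on $[n]$ in which distinct nodes $i,j$ are adjacent if $a_{ij}\neq0$ or $a_{ji}\ne0$. We call (1) a *consensus network* if $-A$ is the Laplacian of a connected undirected graph with positive edge weights.

An adversary knows the model and the input, and measures every node outside a blocked set $\mathcal S\subseteq[n]$. As observed in [1], this is the worst case over all output matrices that vanish on the columns in $\mathcal S$.

**Definition 1 (Vector-wise protection [1]).** The set $\mathcal S$ *protects* $z$ if there are two initial states with different values of $Fx(0)$ that, under the same input, give the same measurements for all $t\ge0$.

**Problem 1 ([1]).** Given $(A,F)$, find a protecting set of minimum cardinality.

We denote this minimum by $\sigma$. Two assumptions are in force throughout. The first is also made for the algorithms in [1].

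**Assumption 1.** The matrix $A$ is diagonalizable.

**Assumption 2.** The graph $\mathcal G$ is planar.

Let $E_\lambda\subseteq\mathbb C^n$ be the eigenspace of $A$ for the eigenvalue $\lambda$, and put

$$k_\lambda=\dim E_\lambda,\qquad d_\lambda=\dim(E_\lambda\cap\ker F).$$

Thus $d_\lambda$ counts the independent modes at $\lambda$ that do not affect $z$. It is zero for $F=I_n$ and at least $k_\lambda-1$ when $F$ has one row.

**Definition 2.** For integers $1\le k\le n$ and $0\le d\le k$, the class $\mathcal P(n,k,d)$ consists of the pairs $(A,F)$ on $n$ nodes that satisfy Assumptions 1 and 2 and have $k_\lambda\le k$ and $d_\lambda\le d$ for all $\lambda$. With $\kappa=\min\{k,\sqrt n\}$, define

$$\Phi(n,k,d)=\Phi_1+\Phi_2,\qquad \Phi_1=\kappa\log\frac{2n}{\kappa^2},\qquad \Phi_2=d\log\frac{2n}{d},\tag{2}$$

where $\Phi_2=0$ if $d=0$.

Since $\Phi_1\ge\kappa+\log(n/\kappa^2)$, we always have

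$$\log(2n)\le3\Phi_1.\tag{3}$$

## III. Preliminaries

The first lemma is the eigenvector form of the rank criterion in [1, Lemma 2].

**Lemma 1.** Under Assumption 1, $\mathcal S$ protects $z$ if and only if $A$ has an eigenvector $v$ with $\operatorname{supp}v\subseteq\mathcal S$ and $Fv\ne0$.

*Proof:* Two initial states give the same measurements exactly when their difference lies in the largest $A$-invariant subspace supported on $\mathcal S$. Hence $\mathcal S$ protects $z$ exactly when $F$ does not vanish on this subspace. Since $A$ is diagonalizable, the complexification of the subspace is spanned by eigenvectors. ∎

A *division* of a graph is a family of node sets, called regions, that covers all nodes and is such that both ends of every edge lie in a common region. A *boundary node* is a node lying in more than one region.

**Lemma 2 (Planar divisions [17], [18]).** There is an integer $c_0\ge1$ with the following property. For all integers $2\le s\le h$, every planar graph with $h$ nodes has a division into at most $c_0h/s$ regions, each with at most $s$ nodes and at most $c_0\sqrt s$ boundary nodes.

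This is usually stated with $O(s)$ nodes per region. The form above follows by rescaling $s$, and by using single edges and isolated nodes as regions when $s$ is bounded.

By the sparsification lemma, ETH is equivalent to the existence of $\delta>0$ such that 3-SAT with $m$ clauses cannot be decided in time $O(2^{\delta m})$ [15]. Randomized ETH is the same statement for bounded-error randomized algorithms. The textbook reduction [16] turns such a formula into a Subset Sum instance with $O(m)$ numbers of $O(m)$ bits each. Under either hypothesis, Subset Sum with $m$ numbers of $O(m)$ bits therefore needs time $2^{\Omega(m)}$ in the corresponding model.

**Definition 3 ($(g,\ell)$-sum problem).** Given $g$ nonempty lists, each of at most $\ell$ distinct integers, decide whether one entry can be chosen from each list so that the chosen entries sum to zero.

Subset Sum with at most $g\lfloor\log\ell\rfloor$ numbers reduces to this problem by the standard splitting argument. Divide the numbers into $g$ groups of size at most $\lfloor\log \ell\rfloor$, list the subset sums of each group, and subtract the target from the first list.

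## IV. Complexity Analysis

We first show how to realize the kernel of a nonnegative matrix as an eigenspace of a consensus network, without creating any sparser eigenvector. We then construct two planar systems of equations, one for each term of (2).

### A. From linear equations to consensus networks

The next lemma is a symmetric instance of a classical principle on control through a specified input channel [14]. We need an explicit count of the exceptional gains.

**Lemma 3.** Let $L\in\mathbb R^{n\times n}$ be symmetric, and let $b,w\in\mathbb R^n$ satisfy $b^\intercal L^jw\ne0$ for some $j\ge0$. Then

$$\mathcal K(L+tww^\intercal,b)=\mathcal K(L,[b,w])$$

for all nonzero real $t$, with fewer than $2n$ exceptions.

*Proof:* Write $L_t=L+tww^\intercal$ and $\mathcal K=\mathcal K(L,[b,w])$. The space $\mathcal K$ is $L_t$-invariant and contains $b$, so it contains $\mathcal K(L_t,b)$.

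Suppose the inclusion is strict. The orthogonal complement of $\mathcal K(L_t,b)$ in $\mathcal K$ is nonzero and $L_t$-invariant. It therefore contains an eigenvector $u$ of $L_t$, with eigenvalue $\nu$ say, and $b^\intercal u=0$. If $w^\intercal u=0$, then $u$ is an eigenvector of $L$ orthogonal to $b$ and $w$. It is then orthogonal to $\mathcal K$, which is impossible. After scaling, we thus have

$$w^\intercal u=1,\qquad(\nu I-L)u=tw.$$

The number $\nu$ determines $t$. Indeed, if $(u',t')$ satisfies the same two equations, then $t=u'^\intercal(\nu I-L)u=t'$ by symmetry. Moreover, $\nu$ is either an eigenvalue of $L$ or a zero of the rational function $b^\intercal(sI-L)^{-1}w$. By hypothesis, the numerator of this function is a nonzero polynomial of degree less than $n$. Hence there are fewer than $2n$ possible values of $\nu$. ∎

**Proposition 1.** Let $M$ be a nonnegative rational matrix with $g=\dim\ker M\ge1$, whose incidence graph is connected and has $n_M$ nodes. For every $n\ge2n_M$, one can construct a consensus network with $n$ nodes, in time polynomial in $n$ and the encoding length of $M$, such that:

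1. Its topology is the incidence graph with one leaf attached to each variable node and one path attached to each equation node.
2. All eigenvalue multiplicities are at most $g$.
3. For $F=I_n$, the optimal blocking sets are exactly the minimum-size supports of nonzero vectors $\xi\in\ker M$, each taken together with its attached leaves. In particular, $\sigma=2\min|\operatorname{supp}\xi|$.
4. For $F=e_v^\intercal$, where $v$ is a variable that does not vanish identically on $\ker M$, the same holds with $\xi$ restricted by $\xi_v\ne0$.

*Proof:* Scale $M$ so that every column sum $\delta_v$ is less than one, and use its entries as the edge weights of the incidence graph. Attach to each variable node $v$ a leaf $v'$ by an edge of weight

$$\alpha_v=\frac{1-\delta_v}{2-\delta_v}>0.$$

Attach to each equation node a path with at least one new node, called its *tail*. Choose the lengths so that there are $n$ nodes in total. The tail edges initially have weight one. Let $L$ denote the current Laplacian.

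We adjust the tail edges one at a time. Consider a tail edge $\{a,b\}$, put $w=e_a-e_b$, and fix any node $i$. The edge is a bridge, so one of its ends, say $a$, is strictly closer to $i$. Let $j$ be the distance from $i$ to $a$. Then $(L^j)_{ib}=0$, while $(L^j)_{ia}$ is a sum over shortest paths of nonzero terms of the same sign. Thus $e_i^\intercal L^jw\ne0$.

By Lemma 3, some integer $t\in[2n^2]$ satisfies

$$\mathcal K(L+tww^\intercal,e_i)=\mathcal K(L,[e_i,w])\quad\text{for all }i\in[n].$$

Find such a $t$ by rank computations and add it to the weight of the edge. For each $i$, the new space $\mathcal K(L,e_i)$ contains both the old one and $w$. After all tail edges have been processed,

$$e_a-e_b\in\mathcal K(L,e_i)\quad\text{for every tail edge }\{a,b\}\text{ and every }i.\tag{4}$$

Set $A=-L$. As $A$ is symmetric and $F$ is real, it suffices to consider real eigenvectors.

Given $0\neq\xi\in\ker M$, define $u_v=\xi_v$ and $u_{v'}=-(1-\delta_v)\xi_v$, and let $u$ vanish elsewhere. Then

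$$(Lu)_{v'}=\alpha_v(u_{v'}-u_v)=u_{v'},\qquad (Lu)_v=\delta_vu_v+\alpha_v(u_v-u_{v'})=u_v.$$

On the equation nodes, $Lu$ equals $-M\xi=0$, and it also vanishes on the tails. Hence $Lu=u$, and the support of $u$ consists of $\operatorname{supp}\xi$ and its leaves.

Conversely, let $Lu=\nu u$ with $u\ne0$, and suppose that $u_i=0$ for some $i$. Then $\nu\ne0$, because the graph is connected. Also, $u$ is orthogonal to $\mathcal K(L,e_i)$. By (4), $u$ is constant on each tail together with its equation node. The row of $L$ at the free end of the tail shows that $\nu$ times this constant is zero. So $u$ vanishes on all tails and equation nodes.

The rows of the equation nodes now show that the variable part $\xi$ of $u$ lies in $\ker M$. The rows of $v$ and $v'$ show that $u_v=0$ if and only if $u_{v'}=0$. Therefore $\xi\ne0$, and the support of $u$ again consists of $\operatorname{supp}\xi$ and its leaves. Every other eigenvector has full support, so claims 3 and 4 follow from Lemma 1.

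Finally, an eigenspace of dimension at least two carries two linearly independent coordinate functionals, and is spanned by their kernels. By the argument above, all its vectors vanish on the tails, and $u\mapsto\xi$ maps it injectively into $\ker M$. This proves claim 2. ∎

### B. Protecting the full state

We start from the linear degeneracy problem, which was also used in [1]. The following version is obtained with the moment-curve construction of [6], [13].

**Lemma 4.** From a $(g,\ell)$-sum instance with $g\ge2$ and $N$ entries in total, one can compute in polynomial time a matrix $\Gamma=[\gamma_{ji}]\in\mathbb Z^{N\times g}$ such that:

- if the answer is yes, then $\Gamma x$ has at least $g$ zero entries for some $x\ne0$;
- if the answer is no, then any $g$ rows of $\mathbf{col}\{I_g,\Gamma\}$ are linearly independent.

*Proof:* Let the positive integer $Q$ exceed $g$ times the largest absolute value of an entry. Replace each entry $a$ of the $i$th list by

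$$g\big(a+Q(g+1)^i\big)-Q\sum_{l=1}^g(g+1)^l .$$

This gives distinct integers $a_1,\dots,a_N$. By uniqueness of expansions in base $g+1$, some $g$ of them sum to zero if and only if the answer is yes. Choose distinct integers $b_1,\dots,b_g>g\max_j|a_j|$. Any $g$ of the $N+g$ numbers that include some $b_i$ have a positive sum.

Consider the $g$-dimensional space of polynomials of degree at most $g$ whose coefficient of degree $g-1$ is zero. It contains a nonzero polynomial vanishing at $g$ given distinct points if and only if these points sum to zero. In particular, the values $x_i=\pi(b_i)$ are coordinates for the polynomials $\pi$ in this space. Express $\pi(a_j)$ in these coordinates and clear denominators to obtain the $j$th row of $\Gamma$. Both assertions follow. ∎

We now compute $y=\Gamma x$ by planar equations. The intermediate variables count towards the support, so their accidental zeros must be controlled. Simply outweighing all of them would require order $gN$ copies of each output, and would yield only the exponent $n^{1/3}$. Our construction sends each partial sum across the inputs twice. This puts the partial sums in general position, after which $O(N)$ copies suffice.

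**Proposition 2.** Let $g\ge2$ and $n\ge200(g\ell)^2$. The $(g,\ell)$-sum problem reduces, in time polynomial in $n$ and the length of the instance, to Problem 1 on a consensus network of maximum degree at most five with $(A,I_n)\in\mathcal P(n,g,0)$. A no-instance with $N$ entries gives at least $\binom N{g-1}$ optimal blocking sets.

*Proof:* Take $\Gamma$ from Lemma 4, and note that $g\le N\le g\ell$. Put $G=\max\{1,\max|\gamma_{ji}|\}$ and $\theta=1+g!\,G^g$.

*The equations.* Introduce variables $X_{i,t}$ for $i\in[g]$ and $0\le t\le2N$, variables $U_{i,t}$ for $i\in[g]$ and $t\in[2N]$, and variables $U_{g+1,2j}$ for $j\in[N]$. For all $i\in[g]$ and $j\in[N]$, impose

$$U_{i,2j-1}-U_{i-1,2j-1}=\theta^iX_{i,t},\qquad t\in\{2j-2,\,2j-1\},\tag{5}$$

$$U_{g+1,2j}=U_{g,2j-1},\tag{6}$$

$$U_{i,2j}-U_{i+1,2j}=(\gamma_{ji}-\theta^i)X_{i,t},\qquad t\in\{2j-1,\,2j\}.\tag{7}$$

The term $U_{0,2j-1}$ in (5) is omitted. The coefficients of the $X$-variables are nonzero, so in any solution $X_{i,t}$ has a value $x_i$ independent of $t$. The vector $x\in\mathbb R^g$ is arbitrary, and it determines the remaining variables:

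$$U_{i,2j-1}=\sum_{l\le i}\theta^lx_l,\qquad U_{i+1,2j}=\sum_{l\le i}\theta^lx_l+\sum_{l>i}\gamma_{jl}x_l .\tag{8}$$

The second formula also holds for $i=0$, so $U_{1,2j}=y_j$.

*Planarity.* Place $X_{i,t}$ at the point $(2t,-i)$ and $U_{i,t}$ at $(2t-1,-i)$. The variables of each equation in (5) or (7) are corners of a unit square. For (5), use the square above the edge joining $U_{i,2j-1}$ to $X_{i,t}$. For (7), use the square below the edge joining $U_{i,2j}$ to $X_{i,t}$. These squares are all different. Put each equation node at the center of its square and join it to its variables by straight segments.

Draw (6) along grid lines, one unit down from $U_{g,2j-1}$ and then two units to the right. No edges cross. The incidence graph is connected, each variable occurs in at most four equations, and each equation has at most three variables.

*Signs and copies.* Move all terms to the left-hand side. For each occurrence of a variable $\xi$ with a negative coefficient $-c$, introduce a new variable $\bar\xi$ and the equation $\xi+\bar\xi=0$, and replace $-c\xi$ by $c\bar\xi$. This only subdivides an edge of the incidence graph. Each original variable now has at most five representatives, counting itself.

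Put $W=5(4N+1)$. To each $U_{1,2j}$, attach a chain of new variables linked by equations of the form $\xi+\xi'=0$. Choose its length so that the chain and the representatives of $U_{1,2j}$ together contain exactly $W$ variables. All of these equal $\pm y_j$.

The resulting matrix $M$ is nonnegative, has nullity $g$, and has a connected planar incidence graph of maximum degree at most four. It has at most $W(g+N)\le50N^2$ columns and fewer rows than columns. Hence $2n_M\le200N^2\le n$, and Proposition 1 applies.

*Counting zeros.* In a yes-instance, some nonzero solution has at least $gW$ zero entries. We show that in a no-instance every nonzero solution has at most $(g-1)W$.

The original variables other than the outputs $U_{1,2j}$ form $4N+1$ groups:

$$(X_{i,t})_{i\in[g]},\qquad(U_{i,2j-1})_{i\in[g]},\qquad(U_{i+1,2j})_{i\in[g]}.$$

Let $\psi_1,\dots,\psi_g$ be the linear forms in $x$ carried by one group. We claim that, for all $\mathcal I\subseteq[g]$ and $\mathcal J\subseteq[N]$ with $|\mathcal I|+|\mathcal J|=g$,

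$$\{\psi_i:i\in\mathcal I\}\cup\{y_j:j\in\mathcal J\}\ \text{ is linearly independent.}\tag{9}$$

For an $X$-group, this is Lemma 4. For a $U$-group, regard $\theta$ as an indeterminate. By (8), $\psi_i$ has degree $i$ in $\theta$, with leading coefficient $x_i$. The determinant of the forms in (9) is therefore an integer polynomial of degree at most $\sum_{i\in\mathcal I}i$. Its coefficient in that degree is the determinant of $\{x_i:i\in\mathcal I\}\cup\{y_j:j\in\mathcal J\}$, which is nonzero by Lemma 4.

Every matrix entry is a monomial in $\theta$ with coefficient at most $G$ in absolute value. All coefficients of the determinant are thus at most $g!\,G^g$ in absolute value. By Cauchy's bound, its roots have modulus less than $1+g!\,G^g$. This proves (9).

Now let $x\ne0$ and $\mathcal J=\{j:y_j=0\}$. Then $|\mathcal J|\le g-1$, and by (9) each group has at most $g-1-|\mathcal J|$ zeros. The total number of zero variables is at most

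$$W|\mathcal J|+5(4N+1)(g-1-|\mathcal J|)=(g-1)W.$$

By Proposition 1, the value of $\sigma$ decides the instance.

Finally, in a no-instance every $(g-1)$-subset of $[N]$ is the set $\mathcal J$ of some $x\ne0$. The corresponding solution has $(g-1)W$ zeros and is therefore optimal. Different subsets give different supports. ∎

### C. Protecting a single node

When only one node is to be protected, sparse eigenvectors that vanish at this node are irrelevant. A construction of linear size then suffices.

**Proposition 3.** Let $g,\ell\ge2$ and $n\ge8g\ell$. The $(g,\ell)$-sum problem reduces, in time polynomial in $n$ and the length of the instance, to Problem 1 on a consensus network of treewidth at most two with $(A,e_v^\intercal)\in\mathcal P(n,g,g)$ for a node $v$. A no-instance whose lists all have $\ell$ entries gives at least $\ell^{g-1}$ optimal blocking sets.

*Proof:* Take $Q$ as in Lemma 4. Use variables $\xi_0,\xi_1,\dots,\xi_g$, and a variable $\xi_{i,a}$ for each entry $a$ of the $i$th list. Impose

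$$\xi_{i,a}+\xi_i+(Q+a)\xi_0=0,\qquad \sum_{i=1}^g\xi_i+gQ\,\xi_0=0.\tag{10}$$

The matrix is nonnegative and has nullity $g$. Its incidence graph is connected, and deleting $\xi_0$ leaves a tree. It is therefore planar and has treewidth at most two. Also $2n_M\le2(2+g+2g\ell)\le n$. Apply Proposition 1 with $v$ the node of $\xi_0$.

Normalize a solution by $\xi_0=1$. Let the $i$th group consist of $\xi_i$ and the variables $\xi_{i,a}$. A group has at most one zero. It has one exactly when $-\xi_i$ equals $0$ or $Q+a$ for an entry $a$ of its list.

Suppose all $g$ groups have a zero. The numbers $-\xi_i$ sum to $gQ$, so by the choice of $Q$ none of them is $0$. The corresponding entries then sum to zero. Conversely, entries that sum to zero give a solution with $g$ zeros. Hence $\sigma$ decides the instance.

In a no-instance, each choice of entries from the first $g-1$ lists gives a solution with $g-1$ zeros. These solutions are optimal and have different supports. ∎

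### D. The lower bound

**Theorem 1.** There are constants $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$, $2\le k\le n$ and $0\le d\le k$. Any Subset Sum instance with at most $c\,\Phi(n,k,d)$ numbers can be transformed into a pair $(A,F)\in\mathcal P(n,k,d)$ and an integer $\sigma_0$ such that the answer is yes if and only if $\sigma\le\sigma_0$. The network is a consensus network with rational weights, and $F$ is either $I_n$ or a single unit row. The transformation is deterministic and takes time polynomial in $n$ and the length of the instance.

*Proof:* Suppose first that $d\le1$ or $\Phi_2\le\Phi_1$. By (3), $\Phi=O(\Phi_1)$. Put

$$n'=\sqrt{n/200},\qquad g=\min\{k,\lfloor n'/2\rfloor\},\qquad\ell=\lfloor n'/g\rfloor.$$

For large $n$, we have $g\ge2$, $g=\Theta(\kappa)$, $\ell\ge2$ and $\ell=\Omega(\sqrt n/\kappa)$. Hence $g\lfloor\log\ell\rfloor=\Omega(\Phi_1)$, and we use Proposition 2.

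Otherwise, $d\ge2$ and $\Phi\le2\Phi_2$. Put $g=\min\{d,\lfloor n/16\rfloor\}$ and $\ell=\lfloor n/(8g)\rfloor$. Then $g\ge2$, $g=\Theta(d)$, $\ell\ge2$ and $\ell=\Omega(n/d)$. Hence $g\lfloor\log\ell\rfloor=\Omega(\Phi_2)$, and we use Proposition 3.

In both cases, the reduction following Definition 3 completes the proof. ∎

**Corollary 1.** Assume ETH. Consider Problem 1 on planar consensus networks with rational weights, and let $\Lambda$ be the input length.

1. Let $2\le k(n)\le n$ and $0\le d(n)\le k(n)$ be computable in time polynomial in $n$, with $k(n)\to\infty$. Suppose that $\Phi^{(n)}=\Phi(n,k(n),d(n))$ satisfies $\Phi^{(n+1)}=O(\Phi^{(n)})$. Then no algorithm solves the problem on $\mathcal P(n,k(n),d(n))$ in time $2^{o(\Phi^{(n)})}\operatorname{poly}(\Lambda)$.
2. For $F=I_n$ and maximum degree five, no algorithm runs in time $2^{o(\sqrt n)}\operatorname{poly}(\Lambda)$.
3. For a single protected node and treewidth two, no algorithm runs in time $2^{o(n)}\operatorname{poly}(\Lambda)$.
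4. There is $c'>0$ such that, for every sufficiently large fixed $k$, no algorithm runs in time $O(\Lambda^{c'k})$ for $F=I_n$, maximum degree five and multiplicities at most $k$.

Under randomized ETH, the same statements hold for bounded-error randomized algorithms.

*Proof:* Take a Subset Sum instance with $m$ numbers of $O(m)$ bits. Let $n\ge n_0$ be the least integer with $c\,\Phi^{(n)}\ge m$. Then $\Phi^{(n)}=O(m)$.

We also have $\log n=o(\Phi^{(n)})$. Indeed, $\kappa\to\infty$, and $\Phi_1\ge\frac12\kappa\log n$ if $\kappa\le n^{1/4}$, while $\Phi_1\ge n^{1/4}$ otherwise. Finding $n$ and applying Theorem 1 therefore take time $2^{o(m)}$. An algorithm as in statement 1 would solve Subset Sum in time $2^{o(m)}$, a contradiction.

Statements 2 and 3 are the cases $(k,d)=(n,0)$ and $(k,d)=(n,n)$, in which Theorem 1 uses Propositions 2 and 3, respectively.

For fixed $k$, $d=0$ and large $m$, the same choice gives $n=2^{O(m/k)}$. Both $\Lambda$ and the time of the reduction are then $2^{O(m/k)}$. An algorithm as in statement 4 would solve Subset Sum in time $2^{O((c'+1/k)m)}$. This is impossible for small $c'$ and large $k$. ∎

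**Remark 1.** For a scalar functional, the vector-wise and entry-wise problems of [1] coincide. Statement 3 therefore applies to both.

## V. A Matching Algorithm

The algorithm of [1] enumerates sets of coordinates whose vanishing reduces an eigenspace to a line. We choose these coordinates at random, in the manner of random contraction [8]–[11]. Planarity is used only in the analysis.

### A. Large eigenspaces need large supports

Fix an eigenvalue $\lambda$. For $\mathcal T\subseteq[n]$, define

$$E(\mathcal T)=\{v\in E_\lambda:\operatorname{supp}v\subseteq\mathcal T\},\qquad\varphi(\mathcal T)=\dim FE(\mathcal T).$$

By Lemma 1 and the definition of $d_\lambda$,

$$\varphi(\mathcal T)=0\ \text{ if }|\mathcal T|<\sigma,\qquad\varphi(\mathcal T)\ge\dim E(\mathcal T)-d_\lambda.\tag{11}$$

The first inequality below adapts the argument of [12, Appendix A]. The second controls sets that are only slightly larger than an optimal one, and it is what removes the logarithm from the exponent.

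**Proposition 4.** Under Assumptions 1 and 2, with $C=20c_0^3$, every $\mathcal T\subseteq[n]$ satisfies

$$\varphi(\mathcal T)\le 5c_0^2\,|\mathcal T|/\sqrt\sigma.\tag{12}$$

If $\eta=|\mathcal T|-\sigma\ge1$, then also

$$\varphi(\mathcal T)\le C\max\{\sqrt\eta,\ \eta/\sqrt\sigma\}.\tag{13}$$

*Proof:* By (11), we may assume $|\mathcal T|\ge\sigma$. Write $D=A-\lambda I$. Choose a row basis of the submatrix of $D$ formed by the columns in $\mathcal T$. Let $\mathcal H$ consist of $\mathcal T$ and the indices of these rows. Then $|\mathcal H|\le2|\mathcal T|$. Moreover, a vector $v$ supported on $\mathcal T$ lies in $E_\lambda$ as soon as $Dv$ vanishes on $\mathcal H$.

Consider a region $\mathcal R$ in a division of the subgraph induced by $\mathcal H$. Let $\partial\mathcal R$ be its set of boundary nodes, and let $\mathcal R^\circ=\mathcal R\setminus\partial\mathcal R$. We claim that every $\mathcal T'\subseteq\mathcal T$ satisfies

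$$\varphi(\mathcal T')\le\varphi(\mathcal T'\cap\mathcal R^\circ)+\varphi(\mathcal T'\setminus\mathcal R)+2|\partial\mathcal R|.\tag{14}$$

For $v\in E(\mathcal T')$, let $v^\circ$ agree with $v$ on $\mathcal R^\circ$ and vanish elsewhere. Require both $v$ and $Dv^\circ$ to vanish on $\partial\mathcal R$. This defines a subspace of $E(\mathcal T')$ of codimension at most $2|\partial\mathcal R|$.

Let $v$ belong to this subspace. No edge joins $\mathcal R^\circ$ to $\mathcal H\setminus\mathcal R$. Hence $Dv^\circ$ agrees with $Dv=0$ on $\mathcal R^\circ$, and it vanishes on $\mathcal H\setminus\mathcal R$. It thus vanishes on all of $\mathcal H$, so $v^\circ\in E_\lambda$. Consequently, the subspace is contained in $E(\mathcal T'\cap\mathcal R^\circ)+E(\mathcal T'\setminus\mathcal R)$. Applying $F$ proves (14).

Inequality (12) is trivial for $\sigma\le2$. For $\sigma\ge3$, use Lemma 2 with $s=\sigma-1$, and remove the regions one after another by (14). Every region has fewer than $\sigma$ nodes, so the first term on the right of (14) is always zero. We obtain

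$$\varphi(\mathcal T)\le\frac{2c_0|\mathcal T|}{s}\cdot2c_0\sqrt s\le\frac{5c_0^2|\mathcal T|}{\sqrt\sigma}.$$

To prove (13), put $s=2c_0(\eta+1)\le4c_0\eta$ and distinguish three cases.

- If $\eta\ge\sigma$, then $|\mathcal T|\le2\eta$, and (12) gives $\varphi(\mathcal T)\le10c_0^2\eta/\sqrt\sigma$.
- If $\eta<\sigma\le s$, then $|\mathcal T|<2\sigma$, and (12) gives $\varphi(\mathcal T)\le10c_0^2\sqrt\sigma\le C\sqrt\eta$.
- If $s<\sigma$, use Lemma 2 with this $s$. There are at most $|\mathcal T|/(\eta+1)$ regions, so some region $\mathcal R$ contains at least $\eta+1$ nodes of $\mathcal T$. Both $\mathcal T\cap\mathcal R^\circ$ and $\mathcal T\setminus\mathcal R$ then have fewer than $\sigma$ nodes. By (14), $\varphi(\mathcal T)\le2c_0\sqrt s\le C\sqrt\eta$.

This completes the proof. ∎

### B. The algorithm

> **Algorithm 1: Randomized algorithm for Problem 1**
>
> **Input:** $(A,F)$ and a number $R$ of trials.
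>
> 1. Set $\mathcal S\leftarrow[n]$.
> 2. For each eigenvalue $\lambda$, perform $R$ independent trials of the following steps.
>    - Set $V\leftarrow E_\lambda$.
>    - While $\dim V>1$, choose $i$ uniformly from $\operatorname{supp}V$ and set $V\leftarrow\{v\in V:v_i=0\}$.
>    - If $FV\ne0$ and $|\operatorname{supp}V|<|\mathcal S|$, set $\mathcal S\leftarrow\operatorname{supp}V$.
> 3. Return $\mathcal S$.

**Proposition 5.** Let $(A,F)\in\mathcal P(n,k,d)$, and let $\mathcal S^*$ be any optimal blocking set. For some eigenvalue $\lambda$, a single trial ends with $\operatorname{supp}V=\mathcal S^*$ and $FV\neq0$ with probability at least $2^{-O(\Phi)}$.

*Proof:* By Lemma 1 and optimality, $\mathcal S^*=\operatorname{supp}v$ for some $\lambda$ and some $v\in E_\lambda$ with $Fv\ne0$. The space $E(\mathcal S^*)$ is a line. Otherwise it would be spanned by vectors of smaller support, and $F$ would be nonzero on one of them.

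The trial succeeds if it never chooses a node of $\mathcal S^*$. Suppose it has not done so yet, and let $j=\dim V\ge2$, $\mathcal T=\operatorname{supp}V$ and $\eta=|\mathcal T|-\sigma$. Then $V=E(\mathcal T)$ and $\mathcal S^*\subseteq\mathcal T$. The next step lowers $j$ by exactly one, and it avoids $\mathcal S^*$ with probability $\eta/(\sigma+\eta)$. We bound this probability in two ways.

First, $\eta$ linear conditions reduce $V$ to the line $E(\mathcal S^*)$. Hence $\eta\ge j-1$, and

$$\frac\eta{\sigma+\eta}\ge\frac{j-1}{\sigma+j-1}.\tag{15}$$

Second, put $\rho=\lceil C\sqrt\sigma\rceil$ and suppose that $i=j-d_\lambda\ge1$. By (11) and (13), $\sigma/\eta\le\max\{\rho^2/i^2,\rho/i\}$. Therefore

$$\frac\eta{\sigma+\eta}\ge\Big(\frac i{i+\rho}\Big)^2.\tag{16}$$

Use (15) for $2\le j\le d_\lambda+1$ and (16) for all larger $j$. With $q=k_\lambda-d_\lambda\ge1$, the success probability is at least

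$$\binom{\sigma+d_\lambda}{d_\lambda}^{-1}\binom{q+\rho}{q}^{-2}.\tag{17}$$

The inequality $\eta\ge j-1$, applied to $V=E_\lambda$, gives $\sigma+d_\lambda\le\sigma+k_\lambda-1\le n$. The first binomial coefficient in (17) is thus $1$ if $d=0$, and at most $(\mathrm en/d)^d=2^{O(\Phi_2)}$ otherwise.

For the second coefficient, note that $q\le k$ and $\rho=O(\sqrt n)$. If $k\le\sqrt n$, then

$$\binom{q+\rho}{q}\le\binom{k+\rho}{k}\le\Big(\mathrm e\Big(1+\frac\rho k\Big)\Big)^k=2^{O(\Phi_1)}.$$

If $k>\sqrt n$, we use $q=\varphi([n])$. By (12), $q\rho=O(n)$, and so

$$\binom{q+\rho}{q}=\sum_{i\ge0}\binom qi\binom\rho i\le\sum_{i\ge0}\frac{(q\rho)^i}{(i!)^2}\le\mathrm e^{2\sqrt{q\rho}}=2^{O(\sqrt n)}=2^{O(\Phi_1)}.$$

Substituting these bounds in (17) proves the claim. ∎

**Theorem 2.** On $\mathcal P(n,k,d)$, Algorithm 1 with a suitable $R=2^{O(\Phi)}$ always returns a protecting set, and this set is optimal with probability at least $2/3$. If the eigenbases are available, as assumed in [1], the algorithm uses $2^{O(\Phi)}\operatorname{poly}(n,r)$ arithmetic operations. For rational $(A,F)$ of encoding length $\Lambda$, it runs in time $2^{O(\Phi)}\operatorname{poly}(\Lambda)$ without that assumption.

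*Proof:* The returned set protects $z$ by Lemma 1. The success probability follows from Proposition 5. Each trial needs only polynomially many operations of Gaussian elimination.

For rational data, factor the characteristic polynomial in polynomial time [19] and work in the number field $\mathbb Q(\lambda)$. Every space $V$ is the kernel of $A-\lambda I$ stacked with some unit rows. It can therefore be computed from the original data in polynomial time. ∎

The same arguments determine how many optimal solutions there can be.

**Theorem 3.** For all sufficiently large $n$, all $2\le k\le n$ and all $0\le d\le k$, the maximum number of optimal blocking sets of a pair in $\mathcal P(n,k,d)$ is $2^{\Theta(\Phi(n,k,d))}$. The lower bound is attained by consensus networks.

*Proof:* For a fixed eigenvalue, a trial has only one outcome. Proposition 5 therefore bounds the number of optimal sets by $n\,2^{O(\Phi)}$, which is $2^{O(\Phi)}$ by (3).

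For the lower bound, choose $g$ and $\ell$ as in the proof of Theorem 1, and let every list be $[\ell]$. This is a no-instance. Since $\binom{g\ell}{g-1}\ge\ell^{g-1}$, the applicable one of Propositions 2 and 3 gives at least $\ell^{g-1}=2^{\Omega(\Phi)}$ optimal sets. ∎

**Remark 2.** The results also apply to the spark of a rational matrix $M$, that is, the minimum support size in $\ker M\setminus\{0\}$, when the incidence graph of $M$ is planar and has $n$ nodes. The proofs of this section carry over with this graph in place of $\mathcal G$, with $\ker M$ in place of $E_\lambda$, and with $F$ the identity. Together with the matrix in Proposition 2, they give the complexity $2^{\Theta(\sqrt n)}$ under randomized ETH, up to polynomial factors.

## VI. Illustrative Example

Apply Propositions 1 and 3 to the lists $\{-1,1\}$, $\{-1,0\}$ and $\{0,1\}$, with $Q=4$. The shifted lists are $\{3,5\}$, $\{3,4\}$ and $\{4,5\}$, and the last equation in (10) is

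$$\xi_1+\xi_2+\xi_3+12\xi_0=0.$$

There are ten variables and seven equations. Proposition 1, with tails of one node each, gives a planar consensus network with $34$ nodes. After dividing the equations by $40$, the leaf weights are $1/11$ at $\xi_0$, $37/77$ at each of $\xi_1,\xi_2,\xi_3$, and $39/79$ at the other variables. The tail weights are chosen as in that proposition. The eigenvalue $-1$ of $A$ has multiplicity three.

Suppose first that the node $\xi_0$ is to be protected. Exactly two selections from the shifted lists sum to $12$, namely $(3,4,5)$ and $(5,3,4)$. Each gives a solution with seven nonzero variables. Hence $\sigma=14$, and there are two optimal blocking sets. A trial of Algorithm 1 finds the first if it picks, for example, the nodes $\xi_{1,-1}$ and $\xi_{2,0}$.

Now let $F=I_{34}$. The solution with $\xi_0=0$ and $(\xi_1,\xi_2,\xi_3)=(1,-1,0)$ has only six nonzero variables. Hence $\sigma=12$, with three optimal sets, one for each pair of lists. These cheaper modes carry no information about the sum problem. A target functional ignores them, which is why a network of linear size suffices in Proposition 3. For $F=I_n$ they must be eliminated, and the quadratic size in Proposition 2 is the cost of doing so in the plane.

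## VII. Conclusion

For diagonalizable planar networks, the exponent $k\log n$ of [1] can be reduced to $O(\Phi(n,k,d))$ by a randomized algorithm. Under randomized ETH and the growth conditions of Corollary 1, its order cannot be reduced further, even for undirected consensus networks. For $k\ge2$, the same quantity governs the maximum number of optimal blocking sets unconditionally. Our hard instances use rational weights with polynomially many bits, and the case of unit weights remains open. We also do not know whether time $2^{O(\sqrt n)}$ can be achieved deterministically for the full state.
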